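# Averaged Centers: A Short Proof of the Approximation Guarantees for Co-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering replaces a matrix by one that is constant on the blocks of a row partition and a column partition. The main theorem of Beutel, Ahmed and Smola's paper on ACCAMS bounds the pointwise and spectral errors of this approximation by entropy numbers. We give a short, elementary proof: cluster the rows and columns of the matrix itself, and fill each block with an average of the cluster centers. Both bounds then follow from one pair of identities. The proof uses no factors of the matrix, and so avoids a step at which the original spectral argument fails. It also gives a stronger statement, with a smaller entropy number and with the Frobenius norm in place of the spectral norm.

## 1 Introduction

How much of a matrix is lost if we may distinguish only $l$ kinds of rows and $l$ kinds of columns? Beutel, Ahmed and Smola [2, Section 3.3] answer this in terms of singular values. Let $M\in\mathbb R^{m\times n}$, and let $\Sigma$ be the diagonal matrix of its singular values. Their theorem, *Approximation Guarantees*, states that some block-constant matrix $M'$ with $l$ row clusters and $l$ column clusters satisfies both

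$$
\begin{aligned}
\|M-M'\|_\infty&\le 2\,\|M\|^{1/2}\,\epsilon_l(\Sigma^{1/2}),\\
\|M-M'\|_2&\le(\sqrt m+\sqrt n)\,\|M\|^{1/2}\,\epsilon_l(\Sigma^{1/2}).
\end{aligned}\tag{1}
$$

Here $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|=\|\cdot\|_2$ is the spectral norm, and $\epsilon_l$ is the entropy number of Definition 2.

### 1.1 Averaging instead of factoring

The argument in [2] splits $M$ into two factors with singular values $\Sigma^{1/2}$, rounds each factor to $l$ distinct vectors, and multiplies the results. It must therefore control the size of a rounded factor in two different norms. For the spectral norm this is not possible in general, as Section 4 shows.

We round $M$ itself, once by rows and once by columns, and combine the two results linearly. The error is then a linear function of the two rounding errors, and the size of a rounded matrix never has to be estimated.

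### 1.2 Contributions

- We prove (1) for a single $M'$, with the stated constants, for all $M$ and $l$. The estimates use only Pythagoras, Cauchy–Schwarz and $\sqrt{1+x}\le 1+x/2$.
- The same proof replaces $\|M\|^{1/2}\epsilon_l(\Sigma^{1/2})$ by $\epsilon_l(\Sigma)$, the factor $\sqrt m+\sqrt n$ by $\sqrt{m+n}$, and the spectral norm by the Frobenius norm.
- We show that the matrix constructed in [2] can violate the second bound in (1), so a change of construction is needed.

**Outline.** Section 2 identifies the ideas we borrow. Section 3 contains the construction and the complete proof. Section 4 gives examples, which the proof does not use, and Section 5 concludes.

## 2 Related Work

**Stencils.** The theorem is due to [2], as is the idea of obtaining clusters from a cover of an ellipsoid determined by the singular values. Our comments on its proof refer to the arXiv version. We know of no other proof of (1).

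**Co-clustering.** Clustering rows and columns independently was analyzed by Puolamäki, Hanhijärvi and Garriga [7] and by Anagnostopoulos, Dasgupta and Kumar [1]. For block means, the squared Frobenius error is at most the sum of the two one-way squared errors [7, Section 3.2]. Our Frobenius estimate adapts the projection form of this argument, given by Jegelka, Sra and Banerjee [6] following [1]. The analysis of metric costs in [6] also fits block values to cluster centers as an intermediate step.

**Maximum norm.** Bulteau, Froese, Hartung and Niedermeier [3] observe that the range of a block is at most the sum of the two one-way ranges. This gives a pointwise bound if each block is filled with the midpoint of its range. Thus known arguments handle either norm alone, but with different block values. What we add is one choice of values that serves both norms.

**Entropy numbers.** Gordon, König and Schütt [5] determined the entropy numbers of diagonal operators up to a factor of 6; see also [4]. Their upper bound makes (1) explicit. To keep the paper self-contained we include the standard volume argument for the Euclidean case.

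## 3 Matrix Approximation

Vectors carry the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $e_j$ for a standard basis vector and $\mathbf 1_J$ for the indicator vector of a set $J$.

### 3.1 Model

We use the terminology of [2].

**Definition 1 (Stencil).** An $l\times l$ *stencil* is a matrix whose rows and columns can each be partitioned into at most $l$ clusters so that it is constant on every block $I\times J$ formed by a row cluster $I$ and a column cluster $J$.

Given two such partitions, let $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$ average within clusters. That is, $P_{ik}=1/|I|$ if $i$ and $k$ lie in the same row cluster $I$, and $P_{ik}=0$ otherwise. The matrix $Q$ is defined in the same way from the column clusters. Both are orthogonal projections, with complements $P^\perp=\mathrm{Id}-P$ and $Q^\perp=\mathrm{Id}-Q$. Every matrix of the form $PXQ$ is a stencil.

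### 3.2 Algorithm

Suppose we are given $l$ centers for the rows of $M$ and $l$ centers for its columns.

**Row clustering.** Assign each row to a nearest center, breaking ties arbitrarily. Let $A$ be $M$ with each row replaced by its center. Then $PA=A$.

**Column clustering.** Do the same with the columns of $M$, and call the result $B$. Then $BQ=B$.

**Averaging.** Return

$$
M'=\tfrac12\,(AQ+PB).\tag{2}
$$

This is an $l\times l$ stencil, since it equals $\frac12P(A+B)Q$.

### 3.3 Approximation Guarantees

**Definition 2 (Entropy Number).** For a matrix $D$, the number $\epsilon_l(D)$ is the least $r$ such that $l$ closed balls of radius $r$ cover the image of the unit ball under $D$.

The minimum exists by compactness. Centers can be projected onto the span of the image, so $\epsilon_l(D)$ depends only on the semi-axes of that ellipsoid, which are the nonzero singular values of $D$.

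The following classical estimate serves only to evaluate the bounds. The proof of Theorem 4 does not use it.

**Lemma 3 (Explicit Entropy Bound [5]).** *Let $D$ be diagonal with entries $s_1\ge s_2\ge\dots\ge0$, and put $\gamma=\max_j(s_1\cdots s_j/l)^{1/j}$. Then $\epsilon_l(D)\le6\gamma$. In particular, $\epsilon_l(D)\le 6s_1l^{-1/d}$ if $D$ has rank $d\ge1$.*

**Proof.** Let $k$ be the number of $s_i$ exceeding $2\gamma$, and let $K\subset\mathbb R^k$ be the ellipsoid with semi-axes $s_1,\dots,s_k$. Dropping the other coordinates shows that the image of the unit ball lies within distance $2\gamma$ of $K$. This settles the case $k=0$.

For $k\ge1$, take $N$ points of $K$ at pairwise distances greater than $4\gamma$. The balls of radius $2\gamma$ around them in $\mathbb R^k$ are disjoint and lie in $K+K=2K$. Comparing volumes gives $N(2\gamma)^k\le2^ks_1\cdots s_k\le l(2\gamma)^k$, so $N\le l$. A maximal such family covers $K$ with radius $4\gamma$, and hence the whole image with radius $6\gamma$. Finally, rank $d$ implies $\gamma\le s_1l^{-1/d}$. ∎

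**Theorem 4 (Approximation Guarantees).** *Let $M\in\mathbb R^{m\times n}$, let $l\ge1$, and put $r=\epsilon_l(\Sigma)$. There is an $l\times l$ stencil $M'$ with*

$$
\|M-M'\|_\infty\le2r
\qquad\text{and}\qquad
\|M-M'\|_F\le\sqrt{m+n}\;r .
$$

*This $M'$ satisfies both bounds in (1).*

**Proof.** The rows $M^\top e_i$ and the columns $Me_j$ lie in the images of the unit ball under $M^\top$ and $M$. Each image is covered by $l$ balls of radius $r$. Form $A$, $B$ and $M'$ from the centers of these balls. Every row of $E=M-A$ and every column of $F=M-B$ then has length at most $r$. Since $BQ^\perp=0$ and $P^\perp A=0$,

$$
M-AQ=EQ+FQ^\perp,\qquad M-PB=P^\perp E+PF.\tag{3}
$$

By (2), the error $M-M'$ is the average of these two matrices.

*Frobenius bound.* In each identity of (3) the two summands are orthogonal, and projections do not increase norms. So each matrix has squared Frobenius norm at most $\|E\|_F^2+\|F\|_F^2\le(m+n)r^2$. The same holds for their average.

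*Pointwise bound.* Let $(i,j)$ lie in the block $I\times J$, and put $\alpha=1/|I|$ and $\beta=1/|J|$. The terms of (3) that contain $E$ contribute

$$
(EQ+P^\perp E)_{ij}
=\big\langle E_{i:}\,,\ \beta\mathbf 1_J+(1-\alpha)e_j\big\rangle-\alpha\sum_{k\in I\setminus\{i\}}E_{kj}.
$$

The vector paired with the row $E_{i:}$ has squared length $\beta+2\beta(1-\alpha)+(1-\alpha)^2\le1-\alpha+3\beta$. The last term has absolute value at most $(1-\alpha)r$. Cauchy–Schwarz and $\sqrt{1+x}\le1+x/2$ give

$$
|(EQ+P^\perp E)_{ij}|\le r\sqrt{1-\alpha+3\beta}+(1-\alpha)r\le 2r+\tfrac32(\beta-\alpha)r.
$$

Exchanging the roles of rows and columns gives

$$
|(PF+FQ^\perp)_{ij}|\le2r+\tfrac32(\alpha-\beta)r.
$$

The average of these two bounds is $2r$.

*Deduction of (1).* Applying $\Sigma^{1/2}$ to a cover for $\Sigma^{1/2}$ gives a cover for $\Sigma$, and stretches distances by at most $\|M\|^{1/2}$. Hence $r\le\|M\|^{1/2}\epsilon_l(\Sigma^{1/2})$. Also $\|\cdot\|_2\le\|\cdot\|_F$ and $\sqrt{m+n}\le\sqrt m+\sqrt n$. ∎

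Lemma 3 with $D=\Sigma^{1/2}$ gives the explicit form of (1) intended in [2]. With $D=\Sigma$ it shows that a matrix of rank $d\ge1$ has a stencil satisfying

$$
\|M-M'\|_\infty\le12\,\|M\|\,l^{-1/d},\qquad
\|M-M'\|_F\le6\sqrt{m+n}\,\|M\|\,l^{-1/d}.
$$

## 4 Examples

**Rounded factors.** The pointwise argument of [2] needs each rounded vector to have length at most $\|M\|^{1/2}$, which can be arranged. The last display of that proof uses the same bound for the spectral norm of an entire rounded factor. This does not follow, and the resulting matrix can violate (1).

Take $M=e_1e_1^\top\in\mathbb R^{n\times n}$ and $l=2$. The ellipsoid of $\Sigma^{1/2}$ is the segment $[-e_1,e_1]$. Its only optimal cover has radius $\frac12$ and centers $\pm\frac12e_1$. Every factor vector, including each zero vector, is rounded to one of these centers. The product of the rounded factors therefore has rank one and entries $\pm\frac14$, so its spectral norm is $n/4$. Its error is at least $n/4-1$, which exceeds the bound $\sqrt n$ in (1) for $n\ge25$.

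**Block means.** The estimates in Theorem 4 hold whenever all rows and columns lie within distance $r$ of their centers. Under this hypothesis one cannot replace (2) by the block means $PMQ$.

Let $M$ be $10\times10$, with $M_{11}=13$, ones elsewhere in the first row and column, and zeros otherwise. All rows and columns lie at distance $r=\sqrt{153}/2$ from the single center $(7,\frac12,\dots,\frac12)$. The mean of $M$ is $0.31$ and has pointwise error $12.69$, whereas $2r<12.37$. Formula (2) returns $1.15$, with error $11.85$.

**The two entropy numbers.** Let $M=\Sigma=\operatorname{diag}(1,1/l,\dots,1/l)$ have size $l+1$. Spacing $l$ centers along the long axis gives $\epsilon_l(\Sigma)\le2/l$. The ellipsoid of $\Sigma^{1/2}$ contains the ball of radius $l^{-1/2}$ in $\mathbb R^{l+1}$. For any $l$ centers, some vector of that length is orthogonal to all of them, so $\|M\|^{1/2}\epsilon_l(\Sigma^{1/2})\ge l^{-1/2}$. Theorem 4 can therefore improve on (1) by an arbitrarily large factor.

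## 5 Discussion

Both guarantees come from the identities (3). Orthogonality controls the Frobenius error. Giving rows and columns equal weight makes the cluster sizes cancel in the pointwise error.

As in [2], the theorem is an existence statement, because it starts from optimal covers. The remaining steps are explicit. Given any row and column clusterings of radius $r$ and their centers, formula (2) produces a stencil with pointwise error at most $2r$ and Frobenius error at most $\sqrt{m+n}\,r$.
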